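# Kernel selection for circular data: the exact smoothness threshold and the minimax regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when, and at what cost, the whole kernel of a delta sequence density estimator can be chosen from the data. The benchmark is the smallest mean integrated squared error over all kernels of $L_1$ norm at most $A$, the case $A=1$ being that of all nonnegative kernels. Consider the bounded nonuniform circular densities whose Fourier energy beyond frequency $m$ is $O(\gamma_m)$, where $\gamma_m$ is positive and nonincreasing. We prove that some estimator is asymptotically as good as the benchmark at all these densities if and only if $A=1$ and $\gamma_m=O((\log m)^{-4})$. Otherwise every estimator loses an unbounded factor at some fixed density. We also find the minimax regret up to logarithmic factors. Over trigonometric polynomial densities of degree at most $n$, bounded by 2 and with benchmark at most $D/n$, it is $(AD)^{2/3}/n$, provided that $A\le n^{1/6}$ and $A^2\le D\le n^{3/5}/A$. The upper bound follows from a finite sample oracle inequality for bounded densities on the torus. The selectors are theoretical constructions and are not computationally efficient.

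KEYWORDS: Circular data; Delta sequence estimators; Kernel selection; Oracle inequality; Minimax regret.

AMS 2010 SUBJECT CLASSIFICATIONS: 62G07, 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ or, more generally, on the torus $\mathbb T^d$. Densities, integrals and convolutions refer to the uniform probability measure, and $\|\cdot\|$ is the $L_2$ norm. A *kernel* is any real function $K\in L_2$ with $\int K=1$. It defines the estimator

$$\hat f_K(x)=\frac1n\sum_{i=1}^nK(x-X_i),$$

with errors $\mathrm{ISE}(K)=\|\hat f_K-f\|^2$ and $\mathrm{MISE}(K)=\mathrm E\,\mathrm{ISE}(K)$. For $A\ge1$, let $\mathcal K_A$ be the set of kernels with $\|K\|_1\le A$, and put

$$R_n(f,A)=\inf_{K\in\mathcal K_A}\mathrm{MISE}(K).$$

The set $\mathcal K_1$ consists of all nonnegative kernels. Up to normalisation, it contains every term of every delta function sequence in the sense of Tenreiro (2022). The kernel in the infimum may depend on $f$ and $n$ in any way.

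Tenreiro (2022) expands the MISE of general delta sequence estimators, identifies the optimal kernels within two families indexed by a bandwidth, and selects that bandwidth from the empirical Fourier coefficients. This leads to the question of whether the data can select the delta function sequence itself, that is, whether $R_n(f,1)$ can be attained without knowing $f$.

The best kernel for a known density, with no constraint on sign or norm, was found by Watson and Leadbetter (1963). Data-based choices have been studied for smaller classes. Stone (1984) proved that, for a fixed kernel on the line, cross-validation is asymptotically as good as the best bandwidth at every bounded density. For related work see Goldenshluger and Lepski (2011) and, for directional data, Hall, Watson, and Cabrera (1987) and Pham Ngoc (2019).

The results closest to ours are oracle inequalities whose leading constant tends to one. Rigollet and Tsybakov (2007) and Lerasle, Magalhães, and Reynaud-Bouret (2016) obtain them for finite collections of kernels. Dalelane (2005) and Rigollet (2006) obtain them for kernels with a monotone Fourier transform, a class that does not contain the parabolic kernel. In Gaussian denoising, Juditsky and Nemirovski (2009) adapt to filters of unknown shape, at the price of an additional factor in the risk.

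We answer the question in two ways.

- **When it is possible.** Theorem 4 gives a necessary and sufficient condition, in terms of Fourier tails, for an analogue of Stone's theorem to hold over all nonnegative kernels. Boundedness is not enough. The energy of $f$ beyond frequency $m$ must be $O((\log m)^{-4})$, which is weaker than any positive Sobolev smoothness. For $A>1$, no rate of decay is enough.
- **What it costs.** Theorems 2 and 3 show that, for bounded densities of polynomially bounded degree and benchmarks $n^{-1}\le R\le n^{-2/5}$, the worst-case price of not knowing the best nonnegative kernel is $R^{2/3}n^{-1/3}$, up to logarithmic factors.

Section 2 describes the benchmark. The selectors are defined in Section 3, their regret is studied in Section 4, and their asymptotic optimality in Section 5. Section 6 concludes, and all proofs are given in Section 7. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

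## 2 MISE and optimal kernels

Write $\lambda_k(g)=\int g(x)e^{-ik\cdot x}dx$ and $c_k=|\lambda_k(f)|^2$. Let $\Lambda_m=\{k\in\mathbb Z^d:|k|_\infty\le m\}$ and

$$\tau_m(f)=\sum_{k\notin\Lambda_m}c_k .$$

By Parseval's identity,

$$\mathrm{MISE}(K)=\sum_k|1-\lambda_k(K)|^2c_k+\frac1n\sum_k|\lambda_k(K)|^2(1-c_k).\tag{1}$$

Replacing $K$ by its even part increases neither (1) nor $\|K\|_1$, so it suffices to consider even kernels. We often use

$$r(K)=\|K*f-f\|^2+\|K\|^2/n .$$

We always have $\mathrm{MISE}(K)\le r(K)$. If all $|\lambda_k(K)|\le1$, as is the case in $\mathcal K_1$, then $r(K)\le\mathrm{MISE}(K)+\|f\|^2/n$.

The first result extends optimal kernel theory to arbitrary nonnegative delta sequences. It is needed in Section 5.

**Theorem 1.** *Let $f$ be a nonuniform square integrable density on $\mathbb T$. Put $\Theta=\sum_kk^4c_k\in\,]0,\infty]$ and $\nu=\gcd\{k\ge1:c_k>0\}$. Then*

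$$\lim_{n\to\infty}n^{4/5}R_n(f,1)=\frac54\Big(\frac{6\pi}{5\sqrt5}\Big)^{4/5}\,\Theta^{1/5}\,\nu^{-4/5}.$$

The integer $\nu$ is the order of the group of rotations that preserve $f$. If $\nu=1$ and $\Theta<\infty$, the limit is that of the parabolic kernel with its optimal bandwidth, and a symmetry lowers it by the factor $\nu^{-4/5}$. If $\Theta=\infty$, no nonnegative delta sequence reaches the rate $n^{-4/5}$, even along a subsequence.

## 3 A Fourier series-based kernel selector

The least-squares cross-validation criterion is

$$\mathrm{CV}(K)=\|\hat f_K\|^2-2V(K),\qquad V(K)=\frac1{n(n-1)}\sum_{i\ne j}K(X_i-X_j).$$

It cannot simply be minimised over $\mathcal K_1$. If $K$ is the uniform density on a set $E$ containing all the differences $X_i-X_j$, then $\mathrm{CV}(K)\le-1/|E|$, which is unbounded below. We therefore begin by reducing the class to a finite list. In this section $n\ge3$, and $b\le n$ is a given positive integer that will serve as an upper bound for $f$.

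### 3.1 Candidate kernels

**Lemma 1.** *Let $p,M,s$ be positive integers and $H=p\log(3pMs)$.*

*a) Consider the vectors $\big(\int\cos(j\cdot y)\,\mu(dy)\big)_{|j|_\infty\le M}$, where $\mu$ is a real measure on $\mathbb T^p$ of total variation at most one. They can be covered by at most $\exp(Cs^2H^2)$ sup-norm balls of radius $1/s$ whose centres are even in $j$.*

*b) If $s\ge11$, the symmetric probability measures on $\mathbb T^p$ can be partitioned into at most $\exp(Cs^2H^2\log n)$ classes so that, for $\mu,\mu'$ in the same class and $|j|_\infty\le M$,*

$$1-\lambda_j(\mu')\le\max\big\{(1+22/s)(1-\lambda_j(\mu)),\,2/n\big\}.$$

Part a) is Maurey's sampling argument, as used for Fourier coefficients by Rudelson and Vershynin (2008). Part b) gives the relative accuracy needed to compare the biases of nonnegative kernels. Approximations of this relative kind also occur in the sparsification of Cayley graphs (see Basu, Kothari, Meka, and Tudose 2026).

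*Nonnegative candidates.* Fix positive integers $m,s,p,M$ with $s\ge11$. For $q_1,\dots,q_p\in\Lambda_m$, let $\Gamma=\{\sum_ij_iq_i:j\in\mathbb Z^p,\ |j|_\infty\le M\}$, and consider the even $K\in\mathcal K_1$ such that

$$|\lambda_k(K)|\le1/s\quad\text{for all }k\in\Lambda_m\setminus\Gamma.\tag{2}$$

Group these kernels according to the class, in Lemma 1 b), of the law of $(q_1\cdot Y,\dots,q_p\cdot Y)$, where $Y$ has density $K$. From each nonempty group choose a kernel whose squared norm is within 1 of the infimum over the group. Let $\mathcal N^+(m,s,p,M)$ be the set of kernels chosen as $q_1,\dots,q_p$ vary. Its elements receive the weight

$$\begin{aligned}x&=\log|\mathcal N^+|+2\log\{(m+1)(s+1)(p+1)(M+1)\}\\&\le C\{pd\log(3m)+s^2p^2\log^2(3pMs)\log n\}.\end{aligned}\tag{3}$$

*Signed candidates.* Fix positive integers $m,s,A$ with $s\ge11$. Apply Lemma 1 a) with $(d,m,As)$ in place of $(p,M,s)$, and multiply the centres by $A$. Each resulting vector $z$ defines a kernel with $\lambda_0=1$, with $\lambda_k=0$ outside $\Lambda_m$, and with $\lambda_k=\chi(z_k)$ otherwise, where

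$$\chi(z)=\min\Big\{1,\frac{(z-1/s)_+}{1-2/s}\Big\}.$$

These kernels form the set $\mathcal N(m,s,A)$ and receive the weight

$$x=\log|\mathcal N|+2\log\{(m+1)(s+1)(A+1)\}\le CA^2s^2d^2\log^2(3dmAs).\tag{4}$$

The *nonnegative list* consists of all pairs $(K,x)$ of the first type with $x\le n^{2/5}$, together with the constant kernel with weight 1. The *signed list* is formed in the same way from the pairs of the second type. Each list satisfies $\sum e^{-x}\le1$ and is therefore finite. All listed kernels are even and satisfy $|\lambda_k|\le1$.

### 3.2 Selection

For an integer $D\ge\|K\|^2$, let $K^\flat$ be $K$ clipped to $[-2D,2D]$, and put

$$T_DK=K^\flat+(K-K^\flat)*K .$$

Given one of the two lists, enumerate as $(G_i,D_i,y_i)$ the triples $(T_DK,\,D,\,x+2\log(D+1))$, where $(K,x)$ is in the list and $\|K\|^2\le D\le bn$. For a probability vector $w$, write $G_w=\sum_iw_iG_i$. Let $\hat w$ be a measurable minimiser of

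$$\frac12\mathrm{CV}(G_w)+\sum_iw_i\Big\{\frac12\mathrm{CV}(G_i)+\mathrm{pen}_i\Big\},\qquad\mathrm{pen}_i=\kappa\Big(\frac{by_i}n+\frac{D_i}{n^{6/5}}\Big),\tag{5}$$

where $\kappa$ is a sufficiently large absolute constant. The selected kernel $G_{\hat w}$ is denoted by $\hat K^+$ for the nonnegative list and by $\hat K$ for the signed list. The kernel $\hat K^+$ is nonnegative, so its estimate is a probability density.

Criterion (5) is a cross-validation version of $Q$-aggregation (Dai, Rigollet, and Zhang 2012). Its analysis follows the scheme used by Bellec (2018) for Gaussian regression.

**Theorem 2.** *Let $f\le b$ be a density on $\mathbb T^d$. Let $m\ge1$ be an integer, $A\ge1$ and $L=d^2\log^2(dmn)\log n$. For every $\varepsilon$ with $CA\sqrt L\,n^{-1/5}\le\varepsilon\le1$,*

$$\mathrm E\,\mathrm{ISE}(\hat K)\le(1+\varepsilon)R_n(f,A)+\frac{CbA^2L}{\varepsilon^2n}+5\tau_m(f).\tag{6}$$

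*For $A=1$, the same inequality holds for $\hat K^+$.*

The selectors do not depend on $m$, $A$ or $\varepsilon$. Since $m$ enters $L$ only through its logarithm, any positive Sobolev smoothness allows us to make $\tau_m(f)\le1/n$ at a logarithmic cost.

Inequality (6) covers all kernel shapes and all bandwidth matrices at once. On the circle it also covers the kernels whose coefficients decrease in $|k|$ and vanish beyond $m$, since these are mixtures of Dirichlet kernels and have $L_1$ norm $O(\log m)$. It covers unknown structure as well. If $f(x)=g(Bx)$ for an integer $p\times d$ matrix $B$ of rank $p$, the kernels $K(Bx)$ show that $R_n(f,A)\le R_n(g,A)$. The leading term in (6) is then at most that of a $p$-dimensional problem.

## 4 The minimax regret

Let $\mathcal F_n(D,A)$ be the set of densities $f\le2$ on $\mathbb T$ that are trigonometric polynomials of degree at most $n$ and satisfy $R_n(f,A)\le D/n$.

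**Theorem 3.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $1\le A\le n^{1/6}$ and $A^2\le D\le n^{3/5}/A$,*

$$c\,\frac{(AD)^{2/3}}n\le\inf_{\tilde f}\sup_{f\in\mathcal F_n(D,A)}\Big\{\mathrm E\|\tilde f-f\|^2-R_n(f,A)\Big\}\le C\,\frac{(AD)^{2/3}\log^3n}n ,$$

*where the infimum is over all estimators. The upper bound is achieved by $\hat K$ with $b=2$, and also by $\hat K^+$ when $A=1$.*

Taking $D=n^{1/5}$ shows that the power of $\varepsilon$ in (6) cannot be lowered. For kernels with a monotone Fourier transform, Dalelane (2005) obtains a remainder proportional to $1/\varepsilon$. No estimator has such a remainder with respect to all nonnegative kernels.

## 5 Asymptotic optimality

We now fix the density and let $n$ grow. For a positive nonincreasing sequence $\gamma=(\gamma_m)$, let $\mathcal G(\gamma)$ be the set of bounded nonuniform densities on $\mathbb T$ with $\tau_m(f)=O(\gamma_m)$.

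**Theorem 4.** *Let $A\ge1$. There is a sequence of estimators $\tilde f_n$ such that*

$$\limsup_{n\to\infty}\frac{\mathrm E\|\tilde f_n-f\|^2}{R_n(f,A)}\le1\tag{7}$$

*for every $f\in\mathcal G(\gamma)$ if and only if $A=1$ and $\gamma_m=O((\log m)^{-4})$. More precisely:*

*a) Under these two conditions, the estimator with kernel $\hat K^+$ and fixed $b$ satisfies (7) for every $f\in\mathcal G(\gamma)$ with $f\le b$. A modification that chooses $b$ by hold-out satisfies (7) on all of $\mathcal G(\gamma)$.*

*b) If either condition fails, then for every sequence of estimators there is a continuous $f\in\mathcal G(\gamma)$, with $1/2\le f\le3/2$, for which the upper limit in (7) is infinite.*

The exponent 4 has a simple explanation. A harmonic at an unknown frequency of order $m$ cannot be located when its energy is a small multiple of $(\log m)/n$. A nonnegative kernel adapted to that frequency still removes most of the corresponding bias. This matters once the energy exceeds the rate $n^{-4/5}$ of Theorem 1, and the two levels meet when the energy is of order $(\log m)^{-4}$.

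Theorem 2 is not precise enough to reach this threshold. The proof of part a) uses the fact that the large Fourier coefficients of a nearly optimal kernel are generated by very few frequencies. This is a relative form of the lemma of Chang (2002), in the spirit of Sanders (2008). We prove it by an entropy argument (compare Impagliazzo, Moore, and Russell 2014), with the wrapped Cauchy kernel as a test function.

## 6 Conclusions

The best nonnegative delta sequence can be matched from the data under a logarithmic smoothness condition, and that condition cannot be weakened. In the range covered by Theorem 3, the cost of doing so is governed by the exponent $2/3$.

We have not determined the exact logarithmic factor in Theorem 3, nor the regret when $AD>n^{3/5}$. The lists of Section 3 may have superpolynomial size and the constants have not been evaluated, so we do not propose the selectors for practical use.

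## 7 Proofs

**Proof of Theorem 1:** Since $0\le r(K)-\mathrm{MISE}(K)\le\|f\|^2/n$ on $\mathcal K_1$, we may work with $r$. Write $f(x)=f_0(\nu x)$. If $Y$ has density $K$, the density $K_0$ of $\nu Y$ has coefficients $\lambda_{\nu k}(K)$. Hence $r(K_0)$ under $f_0$ is at most $r(K)$ under $f$, with equality when $K(x)=K_0(\nu x)$. The value of $\Theta$ for $f_0$ is $\Theta/\nu^4$, so we may assume that $\nu=1$.

If $\Theta<\infty$, the parabolic kernel supported on $[-h,h]$, with $h<\pi$, gives $r\le\Theta h^4/100+6\pi/(5nh)$. Minimising in $h$ proves the upper bound.

For the lower bound, suppose that $n^{4/5}r(K_n)\to\ell<\infty$ along a subsequence, with $K_n\in\mathcal K_1$ even. Let $Y_n\in[-\pi,\pi[$ have density $K_n$. If $c_k>0$, then $1-\lambda_k(K_n)=O(n^{-2/5})$. The map $k\mapsto(1-\lambda_k(K_n))^{1/2}$ is even and subadditive, because $2(1-\lambda_k(K_n))=\mathrm E|1-e^{ikY_n}|^2$. As $\nu=1$, it follows that $1-\lambda_1(K_n)=O(n^{-2/5})$, and so $\mathrm EY_n^2=O(n^{-2/5})$.

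The variables $n^{1/5}Y_n$ are therefore tight. Their Lebesgue densities $\varphi_n$ satisfy $2\pi\int_{\mathbb R}\varphi_n^2=n^{-1/5}\|K_n\|^2=O(1)$. Along a further subsequence they converge in law to a density $\varphi$ with $\int\varphi^2\le\liminf\int\varphi_n^2$. Let $\mu_2>0$ be its second moment. By Fatou's lemma, $\liminf n^{2/5}(1-\lambda_k(K_n))\ge k^2\mu_2/2$ for each $k$, and then

$$\ell\ge\frac{\mu_2^2\Theta}4+2\pi\int\varphi^2\ge\frac54\Theta^{1/5}\Big(2\pi\mu_2^{1/2}\int\varphi^2\Big)^{4/5}.$$

This forces $\Theta<\infty$. The inequality $\mu_2^{1/2}\int\varphi^2\ge3/(5\sqrt5)$ of Epanechnikov (1969) completes the proof. ■

**Proof of Lemma 1:** a) There is a random pair $(\sigma,Y)\in\{0,\pm1\}\times\mathbb T^p$ with $\int g\,d\mu=\mathrm E\,\sigma g(Y)$ for all bounded measurable $g$. Take $N=\lceil8s^2(H+1)\rceil$ independent copies. There are at most $e^H$ indices $j$. By Hoeffding's inequality, with positive probability all the averages $N^{-1}\sum_i\sigma_i\cos(j\cdot Y_i)$ are within $1/(2s)$ of their means. Rounding each coordinate of each $Y_i$ to a regular grid of $7pMs$ points changes these averages by at most $1/(2s)$. The number of possible rounded samples is at most $\{3(7pMs)^p\}^N\le\exp(Cs^2H^2)$.

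b) The probability measure $\mu_t=e^{-t}\sum_{i\ge0}t^i\mu^{*i}/i!$ has coefficients $\exp\{-t(1-\lambda_j(\mu))\}$. Classify $\mu$ by recording the first ball of part a) that contains the vector of $\mu_t$, for each $t=n2^{-i}$ with $0\le i\le\lceil\log_2(2n)\rceil$. This gives the stated number of classes.

Let $\mu,\mu'$ be in the same class, and put $\psi=1-\lambda_j(\mu)$ and $\psi'=1-\lambda_j(\mu')$. For each of these $t$ with $t\psi\le1$,

$$e^{-t\psi'}\ge e^{-t\psi}-2/s\ge e^{-t\psi}(1-2e/s),$$

so that $t\psi'\le t\psi+11/s$. If $\psi\le1/n$, take $t=n$. Otherwise take a $t$ with $1/2\le t\psi\le1$, which exists because $\psi\le2$. ■

The upper bounds rest on two further lemmas.

**Lemma 2.** *Let $f\le b$. If an even $K\in\mathcal K_1$ satisfies (2) for some $q_1,\dots,q_p\in\Lambda_m$, there is $K^\circ\in\mathcal N^+(m,s,p,M)$ with*

$$r(K^\circ)\le(1+22/s)^2\,\mathrm{MISE}(K)+4\tau_m(f)+Cb/n.\tag{8}$$

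*For integer $A$ and every even $K\in\mathcal K_A$, inequality (8) holds for some $K^\circ\in\mathcal N(m,s,A)$.*

**Proof:** In the first case, take the representative of the group of $K$, so that $\|K^\circ\|^2\le\|K\|^2+1$. For $k\in\Lambda_m$ we have

$$(1-\lambda_k(K^\circ))^2\le(1+22/s)^2(1-\lambda_k(K))^2+4/n^2.$$

This follows from Lemma 1 b) if $k\in\Gamma$, and from (2), which both kernels satisfy, if $k\notin\Gamma$. Outside $\Lambda_m$ the left side is at most 4. Since $\sum c_k\le b$ and $r(K)\le\mathrm{MISE}(K)+b/n$, we obtain (8).

In the second case, take $z$ with $|z_k-\lambda_k(K)|\le1/s$ on $\Lambda_m$. Then

$$\chi(z_k)\le\frac{|\lambda_k(K)|}{1-2/s},\qquad1-\chi(z_k)\le\frac{|1-\lambda_k(K)|}{1-2/s}.$$

By (1), $\mathrm{MISE}(K^\circ)\le(1-2/s)^{-2}\mathrm{MISE}(K)+\tau_m(f)$. Finally, $r(K^\circ)\le\mathrm{MISE}(K^\circ)+b/n$. ■

**Lemma 3.** *Let $f\le b$. For every pair $(K,x)$ of the list used in (5),*

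$$\mathrm E\,\mathrm{ISE}(G_{\hat w})\le(1+Cn^{-1/5})\,r(K)+Cb(x+\log n)/n .$$

**Proof:** *Step 1: truncation.* Let $\|K\|^2\le D$, $K^\sharp=K-K^\flat$ and $\eta=\|K^\sharp\|_1$. Then $\eta\le\|K\|^2/(8D)\le1/8$ and $\|K^\flat\|^2\le\|K\|^2-4D\eta$. The function $T_DK$ is an even kernel, nonnegative if $K$ is. It satisfies

$$1-\lambda_k(T_DK)=(1-\lambda_k(K))(1+\lambda_k(K^\sharp))$$

and

$$\|T_DK\|^2\le(\|K^\flat\|+\eta\|K\|)^2\le(1+\eta)^2\|K\|^2-4D\eta .$$

Also $\|K^\sharp*K\|_\infty\le\|K\|^2$. Hence $\|G_i\|_\infty\le3D_i$, $\|G_i\|^2\le3D_i$ and $|\lambda_k(G_i)|\le2$. Moreover, if $nr(K)\le D$, then

$$r(T_DK)\le(1+\eta)^2r(K)-4D\eta/n\le r(K).$$

The constant kernel has $r\le b$ and the smallest weight, so we may assume that $r(K)\le b$. Give the index 0 to the triple obtained from $(K,x)$ with $D_0=\lceil nr(K)\rceil$. Then $r(G_0)\le r(K)\le D_0/n$.

*Step 2: the basic inequality.* For a bounded even function $W$, Hoeffding's decomposition reads

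$$V(W)=\langle W*f,f\rangle+2S(W)+U(W).$$

Here $S(W)$ is the centred empirical mean of $W*f$, and $U(W)$ is a degenerate $U$-statistic. It gives $\mathrm{ISE}(G)=\mathrm{CV}(G)+2(S+U)(G)+\|f\|^2$.

The derivative of (5) at $\hat w$ in the direction of the vertex 0 is nonnegative. Written out, this says that

$$\mathrm{CV}(G_{\hat w})\le\mathrm{CV}(G_0)+\mathrm{pen}_0-\sum_i\hat w_i\Big\{\tfrac12\|\hat f_{G_i}-\hat f_{G_0}\|^2+\mathrm{pen}_i\Big\}.$$

Therefore

$$\mathrm{ISE}(G_{\hat w})\le\mathrm{ISE}(G_0)+\mathrm{pen}_0+\max_i(\Xi_i-\mathrm{pen}_i),\tag{9}$$

where $\Xi_i=2(S+U)(G_i-G_0)-\frac12\|\hat f_{G_i}-\hat f_{G_0}\|^2$.

Fix $i$, and put $W=G_i-G_0$ and $\delta^2=\|W*f\|^2+\|W\|^2/n$. Since $\|\hat f_{G_i}-\hat f_{G_0}\|^2=\|W\|^2/n+(1-1/n)V(W*W)$,

$$\Xi_i\le-\delta^2/4+2\sum_{Z\in\{W,\,W*W\}}\big(|S(Z)|+|U(Z)|\big).\tag{10}$$

*Step 3: concentration.* Both choices of $Z$ satisfy $|\lambda_k(Z)|\le4|\lambda_k(W)|\le16$ and $\|Z\|_\infty+\|Z\|^2\le C(D_i+D_0)$. Using $1\le|1-\lambda_k(G_0)|+|\lambda_k(G_0)|$ and the Cauchy–Schwarz inequality, we get

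$$\|Z*f\|_\infty\le4\sum_k|\lambda_k(W)|\sqrt{c_k}\le4\big(\|W\|\,\|G_0*f-f\|+\|W*f\|\,\|G_0\|\big)\le4\delta\sqrt{D_0}.$$

The variance of $Z*f(X_1)$ is at most $16b\delta^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|S(Z)|\le C\delta\big(\sqrt{bt/n}+\sqrt{D_0}\,t/n\big).$$

For $U$ we use the inequality of Giné, Latała, and Zinn (2000), as given in Lerasle et al. (2016, Proposition 2.2). Let $h$ be bounded and symmetric with $\mathrm Eh(x,X_1)=0$. Put $\sigma^2=\sup_x\mathrm Eh(x,X_1)^2$, and let $\|h\|_{\rm op}$ be the norm of the integral operator with kernel $h$ on $L_2(f\,dx)$. Then, with probability at least $1-6e^{-t}$,

$$\Big|\sum_{j\ne l}h(X_j,X_l)\Big|\le C\big(n\sigma\sqrt t+n\|h\|_{\rm op}t+\sqrt n\,\sigma t^{3/2}+\|h\|_\infty t^2\big).$$

For the degenerate part $h$ of $Z(x-y)$, we have $\sigma^2\le4b\|Z\|^2$, $\|h\|_{\rm op}\le b\sup_k|\lambda_k(Z)|$ and $\|h\|_\infty\le4\|Z\|_\infty$. Since $\sigma(t/n)^{3/2}\le bt/n+\|Z\|^2t^2/n^2$, this yields

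$$|U(Z)|\le C\big(\delta\sqrt{bt/n}+bt/n+(D_i+D_0)t^2/n^2\big).$$

Insert these bounds in (10) and maximise over $\delta$. With probability at least $1-16e^{-t}$,

$$\Xi_i\le C\{bt/n+(D_i+D_0)t^2/n^2\}.$$

Take $t=y_i+u$ with $u>0$, and recall that $y_i\le Cn^{2/5}$, $D_i\le bn$ and $\sum e^{-y_i}\le1$. If $\kappa$ is large enough, then with probability at least $1-16e^{-u}$,

$$\max_i(\Xi_i-\mathrm{pen}_i)\le\mathrm{pen}_0+Cb(u+u^2)/n .$$

Taking expectations in (9) gives $\mathrm E\,\mathrm{ISE}(G_{\hat w})\le r(K)+2\,\mathrm{pen}_0+Cb/n$. The lemma follows, as $D_0\le nr(K)+1$ and $y_0\le x+C\log n$. ■

**Proof of Theorem 2:** Take $s=\lceil200/\varepsilon\rceil$. For $\hat K$, use the set $\mathcal N(m,s,\lceil A\rceil)$. For $\hat K^+$, use $\mathcal N^+(m,s,d,m)$ with the coordinate vectors as $q_1,\dots,q_d$, so that condition (2) is empty. By (3) and (4), the weights are at most an absolute multiple of $A^2L/\varepsilon^2$.

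If the constant in the condition on $\varepsilon$ is large enough, these weights are at most $n^{2/5}$, so the candidates belong to the lists. The leading factor in Lemma 3 is then also at most $1+\varepsilon/4$. Combine Lemmas 2 and 3 and take the infimum over $K$. ■

**Proof of Theorem 3:** For the upper bound, apply Theorem 2 with $m=n$ and $\varepsilon=\min\{1,C\sqrt L\,(A^2/D)^{1/3}\}$. This value is admissible for large $n$, because $AD\le n^{3/5}$ and $A\le n^{1/6}$. Both $\varepsilon D$ and $A^2L/\varepsilon^2$ are at most $CL(AD)^{2/3}$, and $L=4\log^3n$.

For the lower bound, we construct a prior under which a kernel adapted to $f$ improves on the constant estimator by more than the Bayes estimator does.

*Step 1: the prior.* Put $M=\lfloor(D/A^2)^{2/3}\rfloor$, $J=\lfloor A^2M\rfloor$ and $a=1/(4\sqrt M)$. For $1\le i\le J$, let $k_i=4iM+1$. The block $B_i$ consists of the odd frequencies $k=k_i+2j$ with $|j|<M$, and for such $k$ we set $a_k=a(1-|j|/M)$. The blocks are disjoint and lie below $6D^{4/3}\le n$. Moreover,

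$$v:=\sum_{k\in B_i}a_k^2=\frac{2M^2+1}{48M^2}\in\Big[\frac1{24},\frac1{16}\Big].$$

Let the $\zeta_k$ be random signs and the $\omega_i$ be Bernoulli variables with mean $\alpha=1/100$, all independent. Define

$$g_i(x)=2\sum_{k\in B_i}\zeta_k\sqrt{a_k/n}\,\cos kx,\qquad f=1+\sum_{i=1}^J\omega_ig_i .$$

Then $\|g_i\|^2=\sqrt M/(2n)$, $\|f-1\|^2\le D/(2n)$ and $\|g_i\|_\infty\le2\sqrt{D/n}\le1/4$.

The sup norm of a trigonometric polynomial of degree at most $n$ is at most twice its largest absolute value on a regular grid of $7n$ points. By Hoeffding's inequality, for each fixed set $I$ of blocks,

$$\mathrm P\Big(\Big\|\sum_{i\in I}\omega_ig_i\Big\|_\infty>\frac14\Big)\le\delta_n:=14n\exp(-n^{2/5}/128).$$

As prior we take the law of $f$ conditioned on $\|f-1\|_\infty\le1/2$. It is carried by $\mathcal F_n(D,A)$, since the constant kernel has MISE equal to $\|f-1\|^2$.

*Step 2: the benchmark.* Let $F(y)=\sum_{|j|<M}(1-|j|/M)e^{ijy}\ge0$ be the Fejér kernel, and put

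$$G(x)=\sum_i\omega_i\sum_{k\in B_i}a_k\cos kx=aF(2x)\sum_i\omega_i\cos k_ix .$$

Under the probability measure $F(2x)dx$, the functions $\cos k_ix$ are orthogonal with squared norm $1/2$. Hence $\|G\|_1\le a\sqrt{J/2}\le A/4$. The kernel

$$K=G+|G|+1-\|G\|_1$$

satisfies $\|K\|_1\le\max\{1,2\|G\|_1-1\}\le A$.

Since $G(x+\pi)=-G(x)$, the function $|G|$ has only even frequencies. Thus $\lambda_{\pm k}(K)=\omega_ia_k/2$ for $k\in B_i$, and $\sum_{k\ne0}\lambda_k(K)^2\le2\|G\|^2=v\sum_i\omega_i$. By (1),

$$R_n(f,A)\le\|f-1\|^2-\Big(2-\frac a2\Big)\frac vn\sum_i\omega_i+\frac vn\sum_i\omega_i\le\|f-1\|^2-\frac1{28n}\sum_i\omega_i.\tag{11}$$

*Step 3: the Bayes risk.* Let $m_i$ be the conditional mean of $\omega_ig_i$ given the sample and the variables of all other blocks. By orthogonality of the blocks, the Bayes risk of any estimator is at least

$$\mathrm E\|f-1\|^2-\sum_i\mathrm E\|m_i\|^2.\tag{12}$$

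Fix $i$ and put $f_0=f-\omega_ig_i$. The event $\|f_0-1\|_\infty>1/4$ contributes at most $2\delta_n$ to $\mathrm E\|m_i\|^2$. Outside this event, the conditioning in Step 1 places no restriction on block $i$, which therefore keeps its original law.

Fix such an $f_0$. Let $g,g'$ be independent copies of $g_i$, and let $\ell_g$ be the likelihood ratio of the sample for $f_0+g$ against $f_0$. Then

$$m_i=\frac{\alpha\,\mathrm E_g(g\ell_g)}{1-\alpha+\alpha\,\mathrm E_g\ell_g},$$

and the denominator is the marginal likelihood ratio of the sample. With $u=\int gg'/f_0$, we have $\mathrm E_{f_0}\ell_g\ell_{g'}=(1+u)^n$. Consequently

$$\mathrm E\big(\|m_i\|^2\mid f_0\big)\le2\alpha^2\,\mathrm E\{\langle g,g'\rangle(1+u)^n\}\le2\alpha^2\big(\mathrm E\langle g,g'\rangle^2\big)^{1/2}\big(\mathrm Ee^{2nu}\big)^{1/2}.$$

Here $\mathrm E\langle g,g'\rangle^2=4v/n^2\le1/(4n^2)$. Given $g'$, the variable $2nu$ is a linear combination of independent signs, whose squared coefficients sum to at most $8na\|g'/f_0\|^2\le16/9$. So $\mathrm Ee^{2nu}\le e^{8/9}$, and

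$$\mathrm E\|m_i\|^2\le2\alpha^2/n+2\delta_n.$$

By (11) and (12), the average regret of any estimator is at least

$$J\Big(\frac{\alpha-\delta_n}{28n}-\frac{2\alpha^2}n-2\delta_n\Big)\ge\frac{cJ}n$$

for large $n$. Finally, $J\ge(AD)^{2/3}/4$. ■

**Proof of Theorem 4 a):** Fix $s\ge11$ and $q\ge1$ with $c_q>0$. The constants implied by $O(\cdot)$ may depend on $f,b,s$ and $q$. Put

$$\rho=R_n(f,1)+2b/n,\qquad D=n\rho,\qquad h=(\rho/c_q)^{1/4}.$$

Since $f\in L_2$, we have $h\to0$. By Theorem 1, $\rho\sim R_n(f,1)$, $1/h=O(n^{1/5})$ and $1/D=O(n^{-1/5})$.

Choose an even $K\in\mathcal K_1$ with $r(K)\le\rho$, and write $\lambda_k=\lambda_k(K)$. Then $\|K\|^2\le D$ and $1-\lambda_q\le h^2$. Let $m$ be the least integer with $m\ge q$ and $\tau_m(f)\le\rho/s$. The hypothesis on $\gamma$ gives $\log m=O(1/h)$.

*Step 1: the large coefficients have few generators.* Consider lists $q_1,\dots,q_p$ of elements of $\{k\in\Lambda_m:|\lambda_k|>1/s\}$ such that

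$$\sum_i\sigma_iq_i\notin\{jq:|j|\le n\}\quad\text{for every nonzero }\sigma\in\{0,\pm1\}^p.\tag{13}$$

Take a maximal such list, possibly empty. By maximality, $K$ satisfies (2) with the generators $q_1,\dots,q_p,q$ and $M=n$. We claim that, for large $n$,

$$p\le4s^2\log(6Dh).\tag{14}$$

Introduce the Riesz product and the wrapped Cauchy kernel

$$\Pi(x)=\prod_{i=1}^p\Big(1+\frac{\operatorname{sign}\lambda_{q_i}}{2s}\cos q_ix\Big),\qquad P(y)=\sum_{j\in\mathbb Z}(1-h)^{|j|}e^{ijy}\ge\frac h{h^2+2(1-\cos y)} .$$

By (13), $\Pi$ is a probability density whose coefficients vanish at $jq$ for $1\le|j|\le n$. Hence, for large $n$,

$$\int\Pi(x)P(qx)\,dx\le1+2(1-h)^n/h\le2.$$

Two applications of Jensen's inequality give

$$\int K(x)\log\{\Pi(x)P(qx)\}\,dx\le\int K\log K+\log2\le\log(2D).$$

On the other hand, $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, so $\int K\log\Pi\ge p/(4s^2)$. By Jensen's inequality again,

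$$\int K(x)\log P(qx)\,dx\ge\log h-\log\{h^2+2(1-\lambda_q)\}\ge-\log(3h).$$

These bounds prove (14).

*Step 2: the weight is negligible.* By (3) and (14), the weight of $\mathcal N^+(m,s,p+1,n)$ is

$$x=O\big(\{1+\log(6Dh)\}\log(3m)+\log^5n\big).$$

In particular $x=O(n^{1/5}\log n)$, so these candidates are in the list for large $n$.

We also have $x=o(D)$. If $\Theta<\infty$, then $\tau_m(f)\le\Theta m^{-4}$, so $\log m=O(\log n)$ and $x=O(\log^5n)$. If $\Theta=\infty$, Theorem 1 gives $Dh=c_q^{-1/4}n\rho^{5/4}\to\infty$, and

$$x/D=O\big(\log(6Dh)/(Dh)\big)+o(1)\to0.$$

Lemmas 2 and 3 now give

$$\limsup_{n\to\infty}\mathrm E\,\mathrm{ISE}(\hat K^+)/\rho\le(1+22/s)^2+4/s.$$

Letting $s\to\infty$ proves (7).

*Step 3: unknown $b$.* Put $B=\lceil\log n\rceil$, $n_2=\lceil n/\log n\rceil$ and $n_1=n-n_2$. For $b=1,\dots,B$, compute the preceding estimate from the first $n_1$ observations, and let $g_b$ be its minimum with $B$. Choose $\hat b$ to minimise $\|g_b\|^2-2n_2^{-1}\sum_{i>n_1}g_b(X_i)$.

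Fix an integer $b_0\ge\|f\|_\infty$, and let $n$ be so large that $B\ge b_0$. Clipping at $B$ then does not increase the error. Given the first $n_1$ observations, $(g_b-g_{b_0})(X_n)$ is bounded by $B$ and has variance at most $B\|g_b-g_{b_0}\|^2$. Let $0<\varepsilon\le1$. By Bernstein's inequality, with probability at least $1-e^{-u}$, twice the centred hold-out mean of $g_b-g_{b_0}$ is at most

$$\frac\varepsilon8\|g_b-g_{b_0}\|^2+\frac{CB(u+\log B)}{\varepsilon n_2}$$

for every $b$. It follows that

$$\mathrm E\|g_{\hat b}-f\|^2\le(1+\varepsilon)\,\mathrm E\|g_{b_0}-f\|^2+C\log^3n/(\varepsilon n).$$

The last term is $o(R_n(f,1))$ by Theorem 1, and $R_{n_1}(f,1)\le(n/n_1)R_n(f,1)$ by (1). Hence $g_{\hat b}$ satisfies (7). ■

**Proof of Theorem 4 b):** Fix the estimators $\tilde f_n$. We first prove the following claim.

*Let $g\ge1/2$ be a trigonometric polynomial density and $N\ge16$. There are $n\ge N$, $k>\deg g$, $0<a\le1/N$ and $K\in\mathcal K_A$ such that $a^2\le\gamma_k$ and, under the density $g_k(x)=g(x)+2a\cos kx$,*

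$$r(K)\le a^2/N\qquad\text{and}\qquad\mathrm P(\|\tilde f_n-g_k\|\ge a)\ge3/4.\tag{15}$$

We shall take $m$ large, $a$ small, $na^2=(\log m)/5$ and $m/2<k\le m$. The events $E_k=\{\|\tilde f_n-g_k\|<a\}$ are disjoint. The likelihood ratio of the sample for $g_k$ against $g$ has second moment at most $(1+4a^2)^n\le m^{4/5}$ under $g$. By the Cauchy–Schwarz inequality, the average over $k$ of $\mathrm P_{g_k}(E_k)$ is at most $m^{2/5}(m/2)^{-1/2}$, which is below $1/4$ for large $m$. Hence some $k$ satisfies the second part of (15). It remains to choose $m$ and $n$ so that $a^2\le\gamma_m$ and the first part holds for every $k$ in this range.

*Case 1: $\limsup\gamma_m\log^4m=\infty$.* Fix $B\ge1$ and put $n=\lfloor(B^{-1}\log m)^5\rfloor$. For large $m$,

$$Bn^{-4/5}/5\le a^2\le B^5/\log^4m,$$

so $a^2\le\gamma_m$ for infinitely many $m$.

Let $F_M$ be the Fejér–Korovkin kernel of degree $M$. It is even and nonnegative, with $\lambda_1=\cos(\pi/(M+2))$. Hence $1-\lambda_j(F_M)\le Cj^2/M^2$ and $\|F_M\|^2\le3M$. Take

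$$K(x)=F_{M_1}(x)F_{M_2}(kx),\qquad M_1=\lceil n^{1/5}\rceil,\quad M_2=\lceil B^{1/5}\rceil .$$

For large $m$ we have $\deg g\le M_1<k/2$. Therefore $K\in\mathcal K_1$, and $\lambda_{j+lk}(K)=\lambda_j(F_{M_1})\lambda_l(F_{M_2})$ for $|j|\le M_1$. With constants $C_g,C_g'$ that depend only on $g$,

$$r(K)\le C_gM_1^{-4}+Ca^2M_2^{-4}+9M_1M_2/n\le C_g'\,a^2B^{-4/5}.$$

Choose first $B$ and then $m$ large enough.

*Case 2: $A>1$.* Let $q=\max\{1,\deg g\}$, and let $\Delta_l$ be the Dirichlet kernel of degree $l$. Choose $l$ with $(2q+2l+1)/(2l+1)\le A$. The coefficients of $\Phi=\Delta_{q+l}\Delta_l/(2l+1)$ equal 1 on $[-q,q]$.

For $k>2(q+2l)$, the kernel $K(x)=\Phi(x)\Phi(kx)$ satisfies $K*g_k=g_k$ and $\|K\|^2=\|\Phi\|^4$. The Cauchy–Schwarz inequality, applied to $\Delta_{q+l}(x)\Delta_{q+l}(kx)$ and $\Delta_l(x)\Delta_l(kx)$, gives $\|K\|_1\le A$. Thus

$$r(K)=\|\Phi\|^4/n=5\|\Phi\|^4a^2/\log m.$$

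Choose first $m$ and then $n$ large enough. This proves the claim.

Now start from $f_0=1$ and $N_1=16$. At step $j$, apply the claim to $f_{j-1}$ and $N_j$, and put

$$f_j(x)=f_{j-1}(x)+2a_j\cos k_jx,\qquad N_{j+1}=4n_j/a_j.$$

The $f_j$ stay between $1/2$ and $3/2$. They converge uniformly to a nonuniform density $f$ with $\|f-f_j\|_\infty\le a_j/n_j$. If $j$ is the first index with $k_j>m$, then $\tau_m(f)\le4a_j^2\le4\gamma_m$. So $f\in\mathcal G(\gamma)$.

The laws of a sample of size $n_j$ under $f$ and under $f_j$ are at total variation distance at most $a_j/2\le1/4$. By (15), $\|\tilde f_{n_j}-f\|\ge a_j/2$ with probability at least $1/2$ under $f$. Hence

$$\mathrm E\|\tilde f_{n_j}-f\|^2\ge a_j^2/8.$$

On the other hand, the kernel of step $j$ gives

$$R_{n_j}(f,A)\le2a_j^2/N_j+2(1+A)^2a_j^2/n_j^2=o(a_j^2).$$

The ratio in (7) therefore tends to infinity along $(n_j)$. ■
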